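\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Qt}{\widetilde{Q}}
\newcommand{\Qb}{\overline{Q}}
\newcommand{\Ve}{V_{\emptyset}}
\newcommand{\Reg}{\mathrm{Reg}}

\begin{document}

\title{A Short Proof and a Correction of the Dynamic Regret Bound for Online 360-Degree Bitrate Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
A 360-degree video player must choose bitrates before it knows where the user will look. Tang and Wong proposed the OBS360 algorithm for this task and stated a dynamic regret bound, from which they deduced sublinear regret. In this paper, we give a short analysis that rests on one observation: no segment is used in more than one gradient step. It yields their sublinear regret guarantee in full, under the original hypotheses. It also yields their explicit bound, without its last term, for all sufficiently small stepsizes, and for every stepsize once one constant is doubled. Some such qualification is unavoidable, because the bound as stated is false in general. We construct streaming instances that violate it and on which our corrected bound is asymptotically tight.
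\end{abstract}

\begin{IEEEkeywords}
360-degree video streaming, online gradient descent, delayed feedback, dynamic regret.
\end{IEEEkeywords}}

\maketitle

\section{Introduction}

\subsection{Background and Motivation}
In viewport adaptive streaming, a 360-degree video is cut into segments, and each segment into tiles. The player assigns a bitrate to every tile. The resulting quality of experience (QoE) depends on the user's field of view (FoV), which is revealed only at playback. Between two consecutive decisions, the player may therefore receive feedback on several segments or on none.

The OBS360 algorithm of Tang and Wong \cite{TW} is designed for this situation. When feedback arrives, it selects one newly viewed segment and takes a gradient step from that segment's bitrates. Otherwise, it repeats its last decision. The main theorem of \cite{TW} bounds the dynamic regret in terms of a bound $\Ve$ on the number of decisions without new feedback and a bound $V_r$ on the variation of the optimal bitrates. Our goal is a simpler proof of this guarantee.

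\subsection{Related Work}
Zinkevich in \cite{Zink} bounded the dynamic regret of online gradient descent (OGD) by telescoping squared distances. The two one-step inequalities in our proof come from this standard argument; see also \cite{Chen}. For delayed feedback, Weinberger and Ordentlich in \cite{WO} and Joulani \emph{et al.} in \cite{JGS} ran several copies of an undelayed algorithm on disjoint subsequences of the rounds. Wan in \cite{Wan25} analyzed the dynamic regret of the latter scheme. This decomposition is the closest precedent for our proof: OBS360 implicitly runs such copies, and starts a new one whenever no feedback arrives. Wan \emph{et al.} in \cite{Wan24} and Qiu \emph{et al.} in \cite{Qiu} obtained dynamic regret bounds under arbitrary delays for other update rules.

The only analysis of OBS360 known to us is that of its authors. In \cite{TW}, every segment in a batch of feedback is compared with the selected one. This multiplies the squared distances by the batch sizes, so they no longer telescope. Segments still unviewed at the end need a second argument, which extends the video and uses the minimum downloading capacity. We use the same squared distances as \cite{TW}, but without weights. All our comments concern the May 2020 preprint; we make no claim about the later journal version.

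\subsection{Solution Approach and Contributions}
Distinct gradient steps start from distinct segments. Hence the unweighted squared distances cancel, and the segments that are never selected can simply be counted. This leads to the following results.
\begin{itemize}
\item \emph{Short Proof:} Theorem~\ref{thm:main} bounds the dynamic regret for every stepsize. Its proof needs no auxiliary lemma. It does not use the selection rule, the viewing order, or the capacity bounds.
\item \emph{Original Guarantees:} Corollary~\ref{cor:orig} recovers the bound of \cite[Theorem~1]{TW} for small stepsizes, and for all stepsizes with $2\Ve$ in place of $\Ve$. Corollary~\ref{cor:sub} recovers sublinear regret \cite[Corollary~1]{TW} with no extra assumption.
\item \emph{Necessity of the Correction:} We do not prove the original inequality for all stepsizes and all admissible $\Ve$, because it fails in that generality. Proposition~\ref{prop:counter} gives a counterexample within the streaming model and shows that the factor two is optimal.
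\end{itemize}

Section~\ref{sec:model} recalls the model, and Section~\ref{sec:online} contains the proof. Section~\ref{sec:eval} presents the counterexample, on which the proof does not depend. Section~\ref{sec:conclusion} concludes.

\section{System Model}\label{sec:model}
We recall the parts of the model in \cite{TW} that are needed below.

\subsection{Model Setting}
The video has segments $\cI=\{1,\ldots,I\}$, each with $K$ tiles and a playback time of $\beta$ seconds. Segment $i$ is assigned a bitrate vector $\br_i=(r_{i,1},\ldots,r_{i,K})\in\cR^K$. As in the regret analysis of \cite{TW}, the bitrate set is convex, and we write $\cR=[R_{\min},R_{\max}]$. Let $R>0$ bound the Euclidean distance between any two points of $\cR^K$.

Segments are downloaded back to back at a rate $d(t)\in[d^{\min},d^{\max}]$. The decision for segment $i$ is made at time $\tau_i$, where $\tau_1=0$. Its $\beta\sum_k r_{i,k}$ bits are downloaded during $[\tau_i,\tau_{i+1})$, at an average rate $\bar d_i$. With an initial buffer of $b_0$ seconds, its playback ends at time
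\begin{equation}\label{eq:play}
e_i=\max\{e_{i-1},\tau_{i+1}\}+\beta,\qquad e_0=b_0 .
\end{equation}
The buffer occupancy after download $i$ is $b_i=e_i-\tau_{i+1}$.

\subsection{Problem Formulation}
Let $\omega_{i,k}\in[0,1]$ be the fraction of tile $k$ of segment $i$ that lies in the FoV, and let $\mu_i(\br_i)=\sum_k\omega_{i,k}r_{i,k}$. The per-segment QoE is
\begin{align}
\Qt_i(\br_i)={}&u_i(\mu_i(\br_i))-l^{\mathrm{RB}}\Big(\frac{\beta}{\bar d_i}\sum_k r_{i,k}-b_{i-1}\Big)\nonumber\\
&-l^{\mathrm{A}}\sum_k\omega_{i,k}\Big[\frac{\mu_i(\br_i)}{\sum_{k'}\omega_{i,k'}}-r_{i,k}\Big]^+\nonumber\\
&-l^{\mathrm{E}}\big(\mu_{i-1}(\br_{i-1})-\mu_i(\br_i)\big).\label{eq:qoe}
\end{align}
Here $[x]^+=\max\{x,0\}$, and $u_i$ is nondecreasing and concave. The coefficients $l^{\mathrm{RB}},l^{\mathrm{A}},l^{\mathrm{E}}\ge0$ weight rebuffering, intra-segment degradation, and inter-segment degradation. The quantities $\bar d_i$, $b_{i-1}$, and $\br_{i-1}$ are treated as given, so $\Qt_i$ is concave.

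Let $\br_i^*$ maximize $\Qt_i$ over $\cR^K$, and let $\br_i^o$ be the online decision. The dynamic regret is
\[
\Reg_I=\sum_{i\in\cI}\Delta_i,\qquad \Delta_i=\Qt_i(\br_i^*)-\Qt_i(\br_i^o)\ge0 .
\]
Let $\bg_i$ be a supergradient of $\Qt_i$ at $\br_i^o$. As in \cite{TW}, $\Qb$ bounds the norms of the supergradients. By concavity,
\begin{equation}\label{eq:concave}
\Delta_i\le\bg_i^\top(\br_i^*-\br_i^o)\le\Qb R .
\end{equation}

\section{Online Algorithm Analysis}\label{sec:online}
We state the algorithm and the hypothesis of \cite{TW}, prove the regret bound, and then derive the original guarantees.

\subsection{Online Bitrate Selection Algorithm}
For $2\le i\le I+1$, the \emph{auxiliary set}
\[
\cI_i=\{s\in\cI:\tau_{i-1}<e_s\le\tau_i\}
\]
consists of the newly viewed segments, and $\cI_1=\emptyset$. Let $\widetilde{\cI}$ be the set of segments that belong to none of these sets. In this section, we use only that the sets $\cI_i\subseteq\{1,\ldots,i-1\}$ are pairwise disjoint.

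OBS360 takes a stepsize $\alpha>0$ and an initial vector $\br_0^o\in\cR^K$. If $\cI_i=\emptyset$, it sets $\br_i^o=\br_{i-1}^o$. Otherwise, it \emph{selects} a segment $J_i$ and updates the decision by
\begin{align}
J_i&\in\arg\max_{j\in\cI_i}\ \bg_j^\top(\br_j^*-\br_j^o),\label{eq:select}\\
\br_i^o&=\Pi\big(\br_{J_i}^o+\alpha\bg_{J_i}\big),\label{eq:update}
\end{align}
where $\Pi$ is the Euclidean projection onto $\cR^K$. Completing the square shows that \eqref{eq:update} is the proximal update in \cite[Eq.~(16)]{TW}. The same rule defines $\br_{I+1}^o$.

\subsection{Performance Analysis}

\subsubsection{Condition on Parameter Variation}
Following \cite{TW}, set $J_i=J_{i-1}$ when $\cI_i=\emptyset$, and define
\[
J_i^\dagger=J_{J_i},\qquad v_i=\big\lVert\br^*_{J_i}-\br^*_{J_i^\dagger}\big\rVert .
\]
Since $J_i$ is undefined before the first feedback, some early $v_i$ are undefined. We allow them to take any values in $[0,R]$. None of our results depends on this choice.

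\begin{condition}[Parameter Variation \cite{TW}]\label{cond}
There are constants $\Ve$ and $V_r$ such that, for every $I$,
\[
\sum_{i=1}^{I+1}\mathbf{1}(\cI_i=\emptyset)\le\Ve,\qquad
\sum_{i=1}^{I+1}|\cI_i|\,v_i\le V_r .
\]
\end{condition}

Under this condition, \cite[Theorem~1]{TW} asserts that
\begin{multline}\label{eq:orig}
\Reg_I\le\frac{R^2(1+\Ve)}{2\alpha}+\frac{RV_r}{\alpha}+\frac{\alpha\Qb^2I}{2}\\
+\mathbf{1}(\widetilde{\cI}\ne\emptyset)\frac{KR_{\max}}{d^{\min}}\Big(\frac{3R^2}{2\alpha}+\frac{\alpha\Qb^2}{2}\Big).
\end{multline}

\subsubsection{Bound of the Dynamic Regret}

\begin{theorem}[Dynamic Regret]\label{thm:main}
Let $\alpha>0$ and $\kappa=\min\{\Qb R,\,R^2/(2\alpha)\}$. Under Condition~\ref{cond}, OBS360 satisfies
\begin{equation}\label{eq:main}
\Reg_I\le\frac{R^2\Ve}{2\alpha}+\frac{RV_r}{\alpha}+\frac{\alpha\Qb^2I}{2}+(\Ve-1)\kappa .
\end{equation}
\end{theorem}

\begin{proof}
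Let $\cA=\{i\le I+1:\cI_i\ne\emptyset\}$ and $E=I+1-|\cA|\le\Ve$. Put $\Phi_i=\lVert\br_i^o-\br_{J_i}^*\rVert^2$ for $i\in\cA$, and $\Phi_i=R^2$ for $i\notin\cA$.

Fix $i\in\cA$ and write $j=J_i$. Projection does not increase the distance to $\br_j^*$, so \eqref{eq:update} and \eqref{eq:concave} give
\begin{align}
\Phi_i&\le\lVert\br_j^o+\alpha\bg_j-\br_j^*\rVert^2\nonumber\\
&\le\lVert\br_j^o-\br_j^*\rVert^2-2\alpha\Delta_j+\alpha^2\Qb^2 .\label{eq:step}
\end{align}
Moreover,
\begin{equation}\label{eq:drift}
\lVert\br_j^o-\br_j^*\rVert^2\le\Phi_j+2Rv_i .
\end{equation}
For $j\notin\cA$, this holds because $\Phi_j=R^2$. For $j\in\cA$, it holds because the distances from $\br_j^o$ to $\br_j^*$ and to $\br_{J_j}^*$ are at most $R$ and differ by at most $v_i$.

The auxiliary sets are disjoint, so the indices $J_i$, $i\in\cA$, are distinct. Therefore
\[
\sum_{i\in\cA}(\Phi_{J_i}-\Phi_i)\le\sum_{i=1}^{I+1}\Phi_i-\sum_{i\in\cA}\Phi_i=ER^2 .
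\]
Substituting \eqref{eq:drift} into \eqref{eq:step}, summing over $\cA$, and using $\sum_{i\in\cA}v_i\le V_r$, we get
\[
\sum_{i\in\cA}\Delta_{J_i}\le\frac{ER^2}{2\alpha}+\frac{RV_r}{\alpha}+\frac{\alpha\Qb^2|\cA|}{2}.
\]
This sum omits exactly $I-|\cA|=E-1$ segments. Each has regret at most $\Qb R\le\alpha\Qb^2/2+\kappa$, by \eqref{eq:concave} and the AM--GM inequality. Adding them proves \eqref{eq:main}.
\end{proof}

\begin{corollary}[Original Bound]\label{cor:orig}
Under Condition~\ref{cond}, inequality \eqref{eq:orig} holds, even without its last term,
\begin{itemize}
\item[(A)] with the given constants, if $2\alpha\Qb(\Ve-1)\le R$ or $\Ve\le2$;
\item[(B)] for every $\alpha>0$, with $2\Ve$ in place of $\Ve$.
\end{itemize}
\end{corollary}

\begin{proof}
The last term of \eqref{eq:main} is at most $R^2/(2\alpha)$ in case (A), and it is always at most $R^2\Ve/(2\alpha)$.
\end{proof}

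The pair $(2\Ve,V_r)$ also satisfies Condition~\ref{cond}. Thus, whenever the condition holds, it holds with constants for which \eqref{eq:orig} is true verbatim. Section~\ref{sec:eval} shows that \eqref{eq:orig} can fail for the smallest admissible $\Ve$.

\subsubsection{Sublinear Dynamic Regret}

\begin{corollary}[Sublinear Dynamic Regret]\label{cor:sub}
Let $\alpha=\alpha_0I^{-1/\gamma}$, where $\alpha_0>0$ and $\gamma\in(1,\infty)$. Under Condition~\ref{cond}, $\Reg_I/I\to0$ as $I\to\infty$. Moreover, \eqref{eq:orig} holds with the given constants for all $I\ge(2\alpha_0\Qb(\Ve-1)/R)^\gamma$.
\end{corollary}

\begin{proof}
By \eqref{eq:main}, $0\le\Reg_I=O(I^{1/\gamma}+I^{1-1/\gamma})$. The second claim is Corollary~\ref{cor:orig}(A).
\end{proof}

\section{Worst-Case Performance Evaluation}\label{sec:eval}
The proof of \eqref{eq:orig} in \cite{TW} uses the inequality
\[
\sum_{i=1}^{I+1}\big(1+[|\cI_i|-1]^+\big)\le1+\Ve ,
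\]
whose left-hand side is at least $I+1$. We now show that no other argument can give \eqref{eq:orig} in general. The reason is that a decision without feedback can cost $R^2/(2\alpha)$ twice. It starts a sequence of gradient steps far from the optimum, and that sequence ends in an unselected segment, whose optimum does not enter $V_r$.

\subsection{Streaming Instance}
Fix an integer $m\ge23$, and let $I=2m^2$ and $\epsilon=1/I$. Take $K=\beta=\alpha=1$, $\cR=[1,2]$, and $r_0^o=1$. The objectives will be $\Qt_i(r)=c_ir+\text{const}$ with $0<|c_i|\le1$. Hence $R=\Qb=1$, and the unique optimum is $r_i^*=2$ if $c_i>0$ and $r_i^*=1$ if $c_i<0$.

We first prescribe the auxiliary sets and the slopes $c_i$, and then realize them in the model of Section~\ref{sec:model}. Since Condition~\ref{cond} concerns all horizons, we define them for all $i\ge1$.

\subsubsection{Auxiliary Sets and Decisions}
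For $i\le I+1$, write $i=2mq+p$ with $1\le p\le2m$. We call $q$ the block and $p$ the position of $i$. Set
\begin{equation}\label{eq:sets}
\cI_i=\begin{cases}
\{i-m,\ldots,i-3\},&p=1,\\
\{i-3\},&p=2,3,\\
\emptyset,&4\le p\le m,\\
\{i-m\},&m<p\le2m,
\end{cases}
\end{equation}
with nonpositive indices deleted. For $i>I+1$, set $\cI_i=\{i-3\}$. These sets list each segment once and in order, and $3\le i-s\le m$ whenever $s\in\cI_i$. Table~\ref{tab} gives the slopes for $i\le I$. For $i>I$, let $c_i=1$.

\begin{table}[t]
\centering
\caption{Block $q$ of the instance, $0\le q\le m-1$.}\label{tab}
\footnotesize
\setlength{\tabcolsep}{2.5pt}
\begin{tabular}{@{}llll@{}}
\toprule
Position $p$&Slope $c_i$&Decision $r_i^o$&Regret $\Delta_i$\\
\midrule
$1$&$1$&$1$ if $q=0$, else $2$&$\ge0$\\
$2,\ldots,m-3$&$1$&$1+2q\epsilon$&$1-2q\epsilon$\\
$m-2,m-1,m$&$\epsilon$&$1+2q\epsilon$&$\ge0$\\
$m+1,\ldots,2m-3$&$-1+1/m$&$2$&$1-1/m$\\
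$2m-2$&$1$&$1+(2q+1)\epsilon$&$1-(2q+1)\epsilon$\\
$2m-1,2m$&$\epsilon$&$1+(2q+1)\epsilon$&$\ge0$\\
\bottomrule
\end{tabular}
\end{table}

The decisions in Table~\ref{tab} follow by induction on $q$. The first $m$ decisions equal $r_0^o=1$. Within a block, for $1\le p\le m$, the decision at position $m+p$ is one step \eqref{eq:update} from position $p$.

Position $1$ of the next block receives positions $m+1,\ldots,2m-2$. The objectives are affine, so \eqref{eq:select} selects the largest regret. Since $(2q+1)\epsilon<1/m$, it uniquely selects position $2m-2$, and the new decision is $2$. Positions $2$ and $3$ step from the preceding positions $2m-1$ and $2m$ to the value $1+(2q+2)\epsilon$. Positions $4,\ldots,m$ repeat this value, which completes the induction.

\subsubsection{Downloading Capacity}
Let $t_1=t_2=1$ and $t_i=\max\{|\cI_{i+1}|,\epsilon\}$ for $i\ge3$. Put $\tau_{i+1}=\tau_i+t_i$. Using the decisions just determined, fix the capacity trace
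\[
d(t)=r_i^o/t_i,\qquad t\in[\tau_i,\tau_{i+1}).
\]
Downloading segment $i$ at bitrate $r_i^o$ then takes exactly $t_i$ seconds. We may take $d^{\min}=1/m$ and $d^{\max}=2/\epsilon$.

Let $N_i=\sum_{j\le i}|\cI_j|$. Fewer than $m^2$ of the auxiliary sets are empty, so for $i\ge3$,
\[
N_i+2\le\tau_i<N_i+\tfrac52,\qquad N_i\le i-3 .
\]
Together with $\tau_2=1$, this gives $\tau_{i+1}<i+\frac12$ for all $i\ge1$. Take $b_0=\frac32$. Then no rebuffering occurs, and \eqref{eq:play} gives $e_s=s+\frac32$. Thus $e_s\le\tau_i$ if and only if $s\le N_i$, so playback produces exactly the prescribed auxiliary sets. (If a segment counts as viewed when its playback starts, take $b_0=\frac52$ instead.)

\subsubsection{Viewing Utility}
Take $\omega_{i,1}=1$, $l^{\mathrm{RB}}=2$, $l^{\mathrm{A}}=l^{\mathrm{E}}=\epsilon$, and
\[
u_i(r)=\big(c_i-\epsilon+2/\bar d_i\big)\,r .
\]
The intra-segment term of \eqref{eq:qoe} vanishes because $K=1$, so $\Qt_i$ has slope $c_i$. It remains to check that $u_i$ is nondecreasing. If $c_i>0$, then $c_i\ge\epsilon$, and this is clear. If $c_i<0$, then $t_i=1$ and $\bar d_i=2$, so $u_i$ has slope $1/m-\epsilon>0$.

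\subsection{OBS360 and the Regret Bounds}

\begin{proposition}[Counterexample and Tightness]\label{prop:counter}
For every $m\ge23$, the instance satisfies Condition~\ref{cond} with $\Ve=m^2-3m+3$ and $V_r=m$, and it violates \eqref{eq:orig} at $I=2m^2$. The ratio of the two sides of \eqref{eq:main} tends to one as $m\to\infty$.
\end{proposition}

\begin{proof}
There are $m$ empty auxiliary sets in block $0$, there are $m-3$ in each of blocks $1,\ldots,m-1$, and there are none later. Their total is $m^2-3m+3$.

Every selected segment has positive slope, and hence optimum $2$. Both $J_i$ and $J_i^\dagger$ are selected segments, so $v_i=0$ whenever they are defined. The undefined terms with $\cI_i\ne\emptyset$ are those with $m<i\le2m$, and each contributes at most one. Hence $V_r=m$ is admissible at every horizon.

By Table~\ref{tab}, each of the $m$ blocks has at least $2m-6$ segments with regret at least $1-1/m$. Therefore
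\[
\Reg_I\ge(m-1)(2m-6)=2m^2-8m+6 .
\]
The right-hand side of \eqref{eq:orig} is at most
\[
\frac{m^2-3m+4}{2}+m+m^2+4m=\frac{3m^2+7m+4}{2}.
\]
The first quantity exceeds the second by $(m^2-23m+8)/2>0$. Finally, the right-hand side of \eqref{eq:main} equals $2m^2-2m+\frac52$.
\end{proof}

For example, $m=30$ gives a video of $1800$ segments with regret at least $1566$, whereas \eqref{eq:orig} asserts at most $1457$. If $\Ve$ is replaced by $\lambda\Ve$ in \eqref{eq:orig}, its right-hand side becomes $(1+\lambda/2)m^2+O(m)$. Hence no constant $\lambda<2$ can replace the factor two in Corollary~\ref{cor:orig}(B).

The failure is not caused by a large backlog of unviewed segments. At every horizon, the instance satisfies $|\widetilde{\cI}|<m\le KR_{\max}/d^{\min}$, which is the estimate used in \cite{TW}.

\section{Conclusion}\label{sec:conclusion}
We bounded the dynamic regret of OBS360 by summing the standard OGD inequality over the selected segments and counting the others. The argument proves the sublinear regret guarantee of Tang and Wong under their hypotheses and removes the capacity term from their bound. Their explicit inequality holds as stated for small stepsizes. For arbitrary stepsizes, it holds with $\Ve$ doubled, and no smaller factor suffices.

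Two questions remain. First, our upper bound holds for every way of choosing $J_i\in\cI_i$, and it would be useful to know when the rule \eqref{eq:select} gives a provable advantage. Second, our counterexample uses segment-dependent utilities, as the model permits. We have not determined the best constant when all segments share one utility.

\begin{thebibliography}{8}

\bibitem{TW}
M.~Tang and V.~W.~S. Wong, ``Online bitrate selection for viewport adaptive 360-degree video streaming,'' arXiv:2005.02479, May 2020.

\bibitem{Zink}
M.~Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{Proc. ICML}, 2003.

\bibitem{Chen}
T.~Chen, Q.~Ling, and G.~B. Giannakis, ``An online convex optimization approach to proactive network resource allocation,'' \emph{IEEE Trans. Signal Process.}, vol.~65, no.~24, pp.~6350--6364, 2017.

\bibitem{WO}
M.~J. Weinberger and E.~Ordentlich, ``On delayed prediction of individual sequences,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, no.~7, pp.~1959--1976, 2002.

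\bibitem{JGS}
P.~Joulani, A.~Gy\"orgy, and C.~Szepesv\'ari, ``Online learning under delayed feedback,'' in \emph{Proc. ICML}, 2013, arXiv:1306.0686.

\bibitem{Wan25}
Y.~Wan, ``Black-box reductions for decentralized online convex optimization in changing environments,'' in \emph{Proc. COLT}, PMLR vol.~291, pp.~5605--5631, 2025.

\bibitem{Wan24}
Y.~Wan, C.~Yao, M.~Song, and L.~Zhang, ``Non-stationary online convex optimization with arbitrary delays,'' in \emph{Proc. ICML}, 2024. Extended version: arXiv:2305.12131.

\bibitem{Qiu}
H.~Qiu, A.~Jacobsen, E.~Esposito, and M.~Zhang, ``Parameter-free dynamic regret: Time-varying movement costs, delayed feedback, and memory,'' arXiv:2602.06902, Feb. 2026.

\end{thebibliography}

\end{document}
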